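# The Learnability of Determinate Descriptions with Tractable Subsumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Description logics are designed so that reasoning is tractable, and it is natural to ask whether this makes learning tractable too. We study the question for *determinate descriptions*: conjunctions of relational and equality constraints on attributes nested to any depth, over a fixed finite background theory. Suppose the theory has an idempotent cyclic polymorphism, which (unless P = NP) holds exactly when subsumption is decidable in polynomial time. We show that determinate descriptions are then pac-learnable with membership queries, under every distribution, in quasi-polynomial time, with circuits as hypotheses. Conversely, assuming quasi-polynomially secure one-way functions, every other theory interprets one over which such learning is impossible. Thus, once background theories are closed under interpretation, the boundary of quasi-polynomial query learning is the boundary of tractable reasoning.

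**Keywords:** pac-learning, membership queries, description logics, determinate clauses, constraint satisfaction

## 1. Introduction

### 1.1. Motivation and prior work

Cohen and Hirsh (1994) began the formal study of learning in description logics with two questions in mind. One was how much expressive power a learnable logic can have. The other was whether a logic built for efficient deduction also supports efficient induction. They found that equalities between chains of attributes make proper pac-learning hard, although subsumption remains easy. Cohen (1996) extended the hardness to arbitrary hypotheses under cryptographic assumptions.

Frazier and Pitt (1996) recovered learnability by allowing queries. Their queries are arbitrary descriptions, so the learner may in effect invent the world in which the target is evaluated. Often the background relations are fixed, and the learner can choose only the object to be classified. Much less is known in that setting.

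Over a fixed finite background theory, the complexity of reasoning is completely understood (Bulatov, 2017; Zhuk, 2020). So is the learnability of conjunctions with unrestricted hidden variables. They are learnable for theories with "few subpowers" (Idziak et al., 2010) and cryptographically hard otherwise, even with queries (Chen & Valeriote, 2019). The two boundaries differ. For example, the theory of propositional Horn clauses has easy reasoning and hard learning.

The hidden variables behind an equality of attribute chains are not unrestricted, however. Each is the value of an attribute, and so is *determined* by the variables before it. We show that this restriction closes the gap between the two boundaries, up to quasi-polynomial time.

### 1.2. Contributions of the paper

Section 2 gives the learning model. Section 3 defines determinate descriptions and recalls the algebraic condition for tractable reasoning, which is the existence of an idempotent cyclic polymorphism.

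Section 4 shows that a theory failing this condition interprets a theory for which learning is cryptographically hard. This half follows readily from known results.

Section 5 contains the main result. Over every fixed finite theory satisfying the condition, determinate descriptions with $n$ visible variables and $m$ literals are pac-learnable with membership queries in time
$$2^{O(\log^6 (mn))}\cdot \mathrm{poly}(1/\epsilon,\log(1/\delta)).$$
There is no restriction on depth, on the number of equalities, or on the distribution, and no complexity assumption is needed. To our knowledge, no subexponential algorithm was known in this generality. We do not obtain polynomial time, and our hypotheses are circuits rather than descriptions.

## 2. The model of learnability

Let $B$ be a finite set. An *instance* is a tuple in $B^n$, which may be read as the values of $n$ attributes of an individual. A *concept* is a set $C\subseteq B^n$. Members of $C$ are *positive*, and other instances are *negative*.

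We use Valiant's (1984) model with membership queries. The learner receives $n$, a bound $m$ on the size of the target, and $\epsilon,\delta>0$. It may draw labeled instances from an unknown distribution, and may ask for the label of any tuple. With probability at least $1-\delta$ it must output a circuit with error at most $\epsilon$.

A language is *quasi-polynomially learnable with queries* if this can be done, for every target and distribution, in time $2^{(\log mn)^{O(1)}}\mathrm{poly}(1/\epsilon,\log(1/\delta))$.

## 3. Determinate descriptions

### 3.1. The language

A *background theory* $\Gamma$ is a finite set of relations on a finite set $B$. A *literal* applies equality or a relation of $\Gamma$ to variables and elements of $B$. A *description* is a conjunction $L_1\wedge\dots\wedge L_m$ of literals, and its size is $m$. The variables $x_1,\dots,x_n$ are *visible* and all others are *hidden*. An instance is positive if some values of the hidden variables satisfy every literal.

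**Definition.** A description is *determinate* if, for every instance and every $j$, at most one assignment to the hidden variables of $L_1,\dots,L_j$ satisfies these $j$ literals.

These are the bodies of determinate clauses (Džeroski et al., 1992), with no bound on depth. An attribute chain becomes a sequence of literals with one hidden variable per step, and a SAME-AS constraint equates the ends of two chains. Attributes may also be partial or take several arguments.

**Example:** Let $B=\{0,1,\bot\}$. Let $+$ be addition modulo 2, with value $\bot$ whenever an argument is $\bot$, and let $\Gamma$ consist of the graph of $+$. Every system of equations between sums is a determinate description.

On $\{0,1\}$ these are linear equations. On $\{0,\bot\}$, the equation $x_1+\dots+x_j+y=x_1+\dots+x_j$ is a Horn clause: if every $x_i$ is 0, then so is $y$. On all of $B$ the two kinds of constraint interact. This theory does not have few subpowers. □

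### 3.2. Subsumption

A *polymorphism* of $\Gamma$ is an operation $t:B^k\to B$ under which every relation of $\Gamma$ is closed, when $t$ is applied coordinatewise. We call $t$ *cyclic* if $k\ge2$ and
$$t(x,\dots,x)=x,\qquad t(x_1,x_2,\dots,x_k)=t(x_2,\dots,x_k,x_1).$$
Thus idempotence is part of our definition. In the example, $x+y+z$ is a cyclic polymorphism.

A theory $\Delta$ is *interpretable* in $\Gamma$ if there is a map from a set $S\subseteq B^d$ onto the domain of $\Delta$ such that $S$, the kernel of the map, and the preimages of the relations of $\Delta$ are all defined by descriptions over $\Gamma$. These descriptions need not be determinate. This is primitive positive interpretation with constants. A cyclic polymorphism of $\Gamma$ induces one of $\Delta$.

We use two published facts.

- If $\Gamma$ has a cyclic polymorphism, satisfiability of descriptions over $\Gamma$ is decidable in polynomial time (Bulatov, 2017; Zhuk, 2020).
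- Otherwise every finite theory is interpretable in $\Gamma$, and satisfiability is NP-complete (Bulatov et al., 2005; Barto & Kozik, 2012; see Barto et al., 2017).

**PROPOSITION 1** *Subsumption between determinate descriptions over $\Gamma$ is decidable in polynomial time if $\Gamma$ has a cyclic polymorphism, and is coNP-hard otherwise.*

**Proof:** An instance violates a determinate description exactly when, for some $j$, it satisfies $L_1,\dots,L_{j-1}$ and gives the already determined arguments of $L_j$ values that cannot be extended to satisfy $L_j$. There are boundedly many such choices of values for each $j$. Hence non-subsumption reduces to polynomially many satisfiability tests.

Conversely, a description with no hidden variables is determinate, and it is unsatisfiable exactly when a contradictory description subsumes it. ■

### 3.3. Layers

We now isolate the property of determinate descriptions that the learner uses. Fix a cyclic polymorphism $t$ of arity $k$. Let $\beta$ be $|B|$ raised to the largest arity of a literal.

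An *algebra* is a set with one cyclic $k$-ary operation, always written $t$. A *space* is a product $D=D_1\times\dots\times D_n$ of algebras with at most $\beta$ elements each. A *term* is an operation composed from $t$. A *polynomial* is a map $D\to D$ obtained from a term by fixing all variables but one to *constants* in $D$. Polynomials act on each coordinate separately, so they can be stored as $n$ small tables.

**Definition.** A set $C\subseteq D$ is *layered* if there are subalgebras
$$D=R_0\supseteq R_1\supseteq\dots\supseteq R_m=C$$
such that each $R_j$ is a union of blocks of a congruence $\equiv_j$ of $R_{j-1}$ with at most $\beta$ blocks. (Empty subalgebras are allowed.) The blocks of $\equiv_j$ outside $R_j$ are called *cells*.

At most $\beta m$ cells partition the negative instances. By idempotence, each cell is a subalgebra. So terms take positive instances to positive instances, and take instances of one cell to that cell.

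**PROPOSITION 2** *A determinate description of size at most $m$ defines a layered subset of $B^n$.*

**Proof:** Let $R_j$ be the set of instances for which $L_1,\dots,L_j$ can be satisfied. Applying $t$ to satisfying assignments gives a satisfying assignment, so $R_j$ is a subalgebra. By uniqueness, the value of each variable of $L_1,\dots,L_{j-1}$ is a homomorphism $R_{j-1}\to B$. So is the value of each visible variable.

Let $\equiv_j$ identify instances that agree on those arguments of $L_j$ that are visible or occur earlier. This congruence has at most $\beta$ blocks and determines membership in $R_j$. ■

A *box* is a product of subalgebras of the $D_i$. A *retract* is a set $e(D)$ with the operation $e(t(\cdot,\dots,\cdot))$, where $e$ is a polynomial with constants in $C$ and $e(e(x))=e(x)$. Boxes and retracts are again spaces, and we call them *subspaces*.

If $D'$ is a subspace, then $C\cap D'$ is layered in $D'$: intersect each $R_j$ with $D'$ and restrict each $\equiv_j$. For a retract this works because the constants of $e$ lie in every $R_j$.

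## 4. A negative result

**THEOREM 1** *Assume that there are one-way functions secure against circuits of quasi-polynomial size. If $\Gamma$ has no cyclic polymorphism, then determinate descriptions over some theory interpretable in $\Gamma$ are not quasi-polynomially learnable with queries.*

**Proof:** The theory on $\{0,1\}$ consisting of the graph of NAND is interpretable in $\Gamma$. Every Boolean circuit is a determinate description over this theory, with one hidden variable per gate and a last literal equating the output with 1.

The assumption gives polynomial-size pseudorandom functions with quasi-polynomial security (Goldreich et al., 1986; Håstad et al., 1999). A quasi-polynomial learner, run under the uniform distribution, would predict such a function on a fresh input. It could not do so for a random function, and so would distinguish the two. ■

## 5. A positive result

**THEOREM 2** *Let $\Gamma$ be a fixed finite background theory with a cyclic polymorphism. Determinate descriptions over $\Gamma$ are pac-learnable with membership queries, using circuits as hypotheses, in time $2^{O(\log^6(mn))}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

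The idea is as follows. Two random negative examples share a cell with probability at least $1/(\beta m)$, and then every combination of them is negative. Combinations of positive examples are always positive. This suggests predicting the label of $y$ from the label of a combination of $y$ with fixed examples. We arrange for these combinations to form a simpler learning problem, and then recurse.

There are two obstacles. A positive example combined with a negative one may be negative, which is dealt with in Sections 5.3 and 5.4. Also, one combination may simplify very few coordinates, which is dealt with in Section 5.5.

Throughout, $\ell=\lceil\log_2(mn)\rceil+2$, and hidden constants depend only on $\Gamma$ and $t$. By increasing $m$ we may assume that $\ell$ exceeds any given constant.

### 5.1. An operation for combining examples

Let $\omega=\beta!$. The $\omega$-th power of a self-map of a set of at most $\beta$ elements is idempotent. For a binary term $g$, define three further terms:

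- $f(x,y)$ applies $z\mapsto g(z,y)$ to $x$, $\omega$ times;
- $h(x,y)$ applies $z\mapsto f(x,z)$ to $y$, $\omega$ times;
- $g^*(x,y)$ applies $z\mapsto h(x,h(z,x))$ to $y$, $\omega$ times.

This kind of iteration is due to Bulatov (2004); see also Brady (2022).

**LEMMA 1** *In every space, the maps $f_w(z)=f(z,w)$ and $h_w(z)=h(w,z)$ are idempotent. If $z=g^*(x,y)$, then $g^*(x,z)=g^*(z,x)=z$.*

**Proof:** The maps $f_w$, $h_w$ and $g^*(x,\cdot)$ are $\omega$-th powers. This gives everything except $g^*(z,x)=z$. Since $z$ is in the image of $h_x$, we have $h(x,z)=z$. The first step in computing $g^*(z,x)$ therefore gives $h(z,h(x,z))=z$, and the later steps fix $z$. ■

We apply the construction twice. Put $g_0(x,y)=t(x,y,\dots,y)$. From now on,
$$g=g_0^*,\qquad x\circ y=g^*(x,y),$$
and $f,h$ are the terms derived from this $g$. Both variables occur in each of these terms.

Call an algebra *flat* if it satisfies $g(x,y)=x$. One-element algebras and subalgebras of flat algebras are flat.

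**LEMMA 2**

*(a) If $D_i$ is flat, then on $D_i$ every $f_c$ is the identity and every $h_c$ is constant.*

*(b) If $D_i$ is not flat, then for some $c\in D_i$ neither $f_c$ nor $h_c$ is injective.*

*(c) If every $D_i$ is flat, then a sample labeled by a subalgebra of $D$ can be fitted, in polynomial time, by a circuit of size polynomial in $n$.*

**Proof:** Part (a) is immediate from the definitions.

For (b), choose $a,b$ with $c=g(a,b)\ne a$. Lemma 1, applied to $g_0$, gives $g(a,c)=g(c,a)=c$. Hence $f_c$ and $h_c$ send both $a$ and $c$ to $c$.

For (c), let $F$ be the product of all flat algebras with at most $\beta$ elements, one of each isomorphism type. Then $F$ is finite and flat. By idempotence, every $D_i$ embeds in $F$.

If a finite idempotent algebra has no cube term, it has subalgebras $\emptyset\ne U\subsetneq V$ with $t(V,\dots,U,\dots,V)\subseteq U$ for some position of $U$ (Marković et al., 2012, Theorem 2.1; for this form see Kearnes & Szendrei, 2016, Lemma 2.1). Since $t$ is cyclic, this would hold in every position. Then $g(v,u)\in U$ for $v\in V\setminus U$ and $u\in U$, contradicting flatness.

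So $F$ has a cube term, or equivalently an edge term (Berman et al., 2010). For a finite algebra with an edge term, the subalgebras of its powers are exactly learnable in polynomial time from improper equivalence queries (Idziak et al., 2010). Run that learner, taking counterexamples from the sample. ■

### 5.2. The learning algorithm

A *problem* consists of a space $D$, a layered set $C\subseteq D$ accessible by queries, and a finite sample $X\subseteq D$. Let $S_i=\{x_i:x\in X\}$. We always shrink $D_i$ to the subalgebra generated by $S_i$. Let $A$ be the set of coordinates where $D_i$ is not flat, and put
$$\Phi=\sum_{i\in A}\bigl(|D_i|+|S_i|\bigr)\le 2\beta|A|.$$
Note that $|S_i|\ge2$ for $i\in A$.

**Definition.** A *test* consists of a circuit $\psi$, a polynomial $q$ and a subspace $D'$ (possibly $D$), such that $q(y)\in D'$ whenever $\psi(y)=1$. It *fires* on $y$ if $\psi(y)=1$ and $q(y)\notin C$. Its *derived problem* has space $D'$ and sample $\{q(y):y\in X,\ \psi(y)=1\}$.

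The test is *reducing* if, in the derived problem, flat coordinates remain flat, and $|D_i|$ or $|S_i|$ is smaller for at least $|A|/(16\ell)$ coordinates of $A$. The *null test*, with $\psi=0$, counts as reducing.

Neither $|D_i|$ nor $|S_i|$ can grow in a derived problem. A reducing test therefore multiplies $\Phi$ by at most $1-1/(32\beta\ell)$.

Let $N$ and $P$ be distributions on the negative and positive members of $X$. The *advantage* of a test is its probability of firing under $N$ minus its probability of firing under $P$.

**LEMMA 3** *There is a $\gamma=2^{-O(\ell^4)}$ with the following property. If $A\ne\emptyset$, a randomized procedure with access to $N$, $P$ and membership queries runs in time $2^{O(\ell^4)}$ and, with probability at least $\gamma$, outputs a reducing test of advantage at least $\gamma$.*

We prove the lemma in Sections 5.3–5.5. First we derive the theorem from it.

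**Proof of Theorem 2:** We describe a recursive procedure FIT that returns a circuit consistent with $X$. If all labels agree, it returns a constant. If $A=\emptyset$, it uses Lemma 2(c). Otherwise it boosts (Freund & Schapire, 1997).

Given a weighting of $X$, let $N$ and $P$ be its two conditional distributions. Repeat the procedure of Lemma 3 until it succeeds; success can be checked with $|X|$ queries.

Let $d$ be the negative weight minus the positive weight. The rule "predict negative when the test fires" has correlation at least $\gamma-|d|$ with the label. One of the constant rules has correlation $|d|$. So some rule has error at most $1/2-\gamma/4$. After $O(\gamma^{-2}\log|X|)$ rounds, a majority of tests and constants is correct on all of $X$.

Evaluating a test requires the label of $q(y)$. FIT removes this need by calling itself on the derived problem of each test and substituting the resulting circuit. Derived samples are no larger than $X$. Since $\Phi\le2\beta n$, the recursion has depth $O(\ell^2)$. The final circuit therefore has description length
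$$\bigl(2^{O(\ell^4)}\log|X|\bigr)^{O(\ell^2)}\le 2^{O(\ell^6)}\sqrt{|X|}.$$

By Occam's razor (Blumer et al., 1987), a random sample of size $2^{O(\ell^6)}\mathrm{poly}(1/\epsilon,\log(1/\delta))$ suffices for pac-learning. With probability $1-\delta/2$, FIT finishes within a time bound of the same form. By Proposition 2, it applies to every determinate description. ■

In the rest of this section, conditional distributions are sampled by rejection, using queries for labels. To *guess* is to choose uniformly at random. A *probe* is a samplable distribution on reducing tests, and its advantage is their expected advantage. A subspace is *small* if it is smaller than $D$ in at least half the coordinates of $A$, and flat coordinates remain flat in it. Every test with a small subspace is reducing.

### 5.3. Negative examples fixed by positive ones

We will twice build a long sequence by repeated doubling. The next lemma limits how far conditioning can distort a single entry.

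**LEMMA 4** *Let $\mu_i$ be a distribution on sequences of length $2^i$, with $\mu_{i+1}\le\Lambda\,(\mu_i\times\mu_i)$ pointwise. Fix a position $j$, and let $Z$ be a set depending only on the other entries. Then*
$$\mu_L\bigl(\text{entry } j\text{ lies in }Z\text{ and }\mu_0(Z)<\theta\bigr)\le\Lambda^L\theta .$$

**Proof:** This is clear for $L=0$. For the inductive step, pass to $\mu_{L-1}\times\mu_{L-1}$ at the cost of a factor $\Lambda$, and fix the half that does not contain position $j$. ■

Let $K$ be a nonempty sequence of positive instances. Let $\Sigma(K)\subseteq C$ consist of the values on $K$ of all terms of depth at most $\beta$. It has size $|K|^{O(1)}$. Under a homomorphism to an algebra with at most $\beta$ elements, $\Sigma(K)$ maps onto the subalgebra generated by the image of $K$.

We need a word over the alphabet $\Sigma(K)$ that uses every letter and has the following property:

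> (∗) In every deterministic automaton over $\Sigma(K)$ with at most $\beta$ states, the word leads from each state into a terminal strongly connected component.

For an alphabet of $\beta^\beta$ letters, a fixed such word exists. Treat the finitely many automata and starting states in turn, extending the word each time; a terminal component is never left. Now substitute every $\beta^\beta$-tuple from $\Sigma(K)$ into this fixed word and concatenate the results. For any given automaton, one tuple realizes all its transition maps, so (∗) holds. The length is $|K|^{O(1)}$.

For $p\in\{f,h\}$, read each letter $w$ as the map $p_w$. Let $e_{p,K}$ be the $\omega$-th power of the resulting composition. This is an idempotent polynomial with constants in $C$. If $K=(w)$, it equals $p_w$.

Call $K$ *rich* if it generates $D_i$ for at least half of the $i\in A$. If $K$ is rich, the retract $e_{p,K}(D)$ is small, by Lemma 2(a,b). If $K$ is not rich, the smallest box containing $K$ is small.

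Call $(z,p,K)$ *anchored* if $z\notin C$ and $e_{p,K}(z)=z$.

**LEMMA 5** *There is a $\theta=2^{-O(\ell^2)}$ with the following property. Let $\mathcal A$ be a distribution on anchored triples in which $K$ has one entry, and let $\kappa$ be the distribution of that entry. From an expected $2^{O(\ell^2)}$ draws of $\mathcal A$, one can generate a random box $Q$ and, for each $p$, a random polynomial $q_p$ with constants in $C$ and a subspace $D_p$ containing its image, so that at least one of the following holds.*

*(a) With probability at least $1/4$, $Q$ is small and $\kappa(Q)\ge\theta$.*

*(b) For an independent draw $(z,p,K)$ from $\mathcal A$, with probability at least $\theta$, $D_p$ is small and $q_p(z)\notin C$.*

**Proof:** The *type* of an anchored triple consists of $p$, the index $j$ with $z\in R_{j-1}\setminus R_j$, and the set of $\equiv_j$-blocks that meet $K$. There are at most $T=2m2^\beta$ types.

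We claim that if $(z,p,K)$, $(z',p,K')$ and $(z'',p,K'')$ have the same type, then $e_{p,K'K''}(z)$ is negative.

Consider the automaton whose states are the $\equiv_j$-blocks and whose transitions are the $p_w$ for $w\in\Sigma(K)$. Since $e_{p,K}$ fixes $z$, property (∗) puts the block of $z$ in a terminal component. No word leads from this block into $R_j$: another word would have to lead back, whereas $R_j$ is closed under every $p_w$. Finally, the letters of $\Sigma(K'K'')$ induce the same transitions as those of $\Sigma(K)$, because $K'K''$ and $K$ meet the same blocks. This proves the claim.

Put $\mathcal A_0=\mathcal A$. To define $\mathcal A_{i+1}$, take three independent draws $(z,p,K)$, $(z',p',K')$, $(z'',p'',K'')$ from $\mathcal A_i$ and form
$$\bigl(e_{p,K'K''}(z),\ p,\ K'K''\bigr),$$
conditioned on the first component being negative. The result is anchored. By the claim and convexity, the conditioning event has probability at least $T^{-2}$. Hence the distributions $\kappa_i$ of the third component satisfy $\kappa_{i+1}\le T^2(\kappa_i\times\kappa_i)$.

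Let $L$ be least with $2^L>\beta n$, and put $\theta=1/(4\cdot2^LT^{2L})$. A draw from $\mathcal A_L$ costs an expected $(3T^2)^L$ draws of $\mathcal A$ at most.

Let $Q$ be the smallest box containing a draw from $\kappa_L$. Independently draw $K_{i+1}$ from $\kappa_i\times\kappa_i$ for $0\le i<L$. Let $q_p$ apply $e_{p,K_1},\dots,e_{p,K_L}$ in that order, and let $D_p=e_{p,K_L}(D)$.

Suppose a draw from $\kappa_L$ is rich with probability at least $1/2$. For $(z,p,K)$ drawn from $\mathcal A$, all $L$ successive images of $z$ are negative with probability at least $T^{-2L}$. Given this, $(q_p(z),p,K_L)$ has distribution $\mathcal A_L$. So (b) holds.

Otherwise $Q$ is small with probability above $1/2$. In each coordinate, at most $\beta$ entries of a sequence have a value shared by no other entry. Since $2^L>\beta n$, some entry can be deleted without changing $Q$. That entry lies in the box determined by the others. By Lemma 4 and a union bound over positions, $\kappa(Q)<\theta$ has probability at most $2^LT^{2L}\theta=1/4$. So (a) holds. ■

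### 5.4. Keeping positive examples positive

Unfolding the definition of $z\circ y$ gives a sequence of terms
$$w_0=y,\ w_1,\ \dots,\ w_r=z\circ y,\qquad r=\omega(\omega+1),$$
in which $w_{j+1}=p_{w_j}(z)$ for a $p\in\{f,h\}$ depending only on $j$. We call this the *trace* of $(z,y)$. A *screen* is a list of small boxes. A pair is *clean* for the screen if no element of its trace lies in any of the boxes.

A *sieve* $\sigma$ is a random partial map on $D$, given by a polynomial together with a circuit that decides where it is defined. Its randomness is independent of its argument.

- It has *leak* at most $b$ if, for $y\sim P$, the probability that $\sigma(y)$ is defined and negative is at most $b$.
- It *delivers* a distribution $M$ on negative instances with *yield* $a$ if $\Pr_{y\sim N}[\sigma(y)=z]\ge aM(z)$ for every $z$.

**LEMMA 6** *There is a $\rho=2^{-O(\ell^2)}$ with the following property. Let $\sigma$ have leak at most $b$ and deliver $M$ with yield $a$. Let $2^{-\ell^5}\le\lambda\le1/2$. A randomized procedure produces, with probability at least $\rho$, either a probe of advantage at least $(a^2\lambda\rho-2b)/2$, or a screen of $2^{O(\ell^2)}$ boxes such that:*

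*(i) for independent $z,z'\sim M$, with probability at least $1/(2\beta m)$, the pair $(z,z')$ is clean and $z\circ z'\notin C$;*

*(ii) for $z\sim M$ and $y\sim P$, the following has probability at most $\lambda$: $\sigma(y)$ is defined and positive, $(z,\sigma(y))$ is clean, and $z\circ\sigma(y)\notin C$.*

**Proof:** We build the screen in stages, starting from the empty list. At each stage, let $\pi$ be the probability of the event in (ii). On that event the trace begins in $C$ and ends outside it. Let $j$ be least with $w_{j+1}\notin C$. By Lemma 1, the triple $(w_{j+1},p,(w_j))$ is anchored. Let $\mathcal A$ be its conditional distribution. Draw the box $Q$ of Lemma 5 for $\mathcal A$, and add it to the screen if it is small.

Call a stage *final* if $\pi\le\lambda$ or alternative (b) of Lemma 5 holds. The value $\pi$ never increases. At a nonfinal stage, with probability at least $1/4$, it is multiplied by at most $1-\theta$, since outcomes with $w_j\in Q$ cease to be clean. So with probability at least $1/2$, a final stage occurs among the first $J=O(\ell^5/\theta)$ stages.

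The procedure guesses the first final stage and stops on reaching it. It also guesses which of the following three cases applies.

*Case 1: $\pi>\lambda$, so that (b) holds.* We define a probe. Draw $y'\sim P$ and an independent copy $\sigma'$ of $\sigma$. If $w=\sigma'(y')$ is undefined or negative, output the null test. Otherwise guess $j<r$, and draw $q_p,D_p$ from Lemma 5 for the $p$ used at step $j$. If $D_p$ is not small, output the null test. If it is, output the test with subspace $D_p$ and map
$$y\mapsto q_p\bigl(w_{j+1}(\sigma(y),w)\bigr),$$
defined where $\sigma(y)$ is.

Under $N$ this fires with probability at least $a\lambda\theta/r$. All constants applied after $\sigma$ are positive, so it can fire only when $\sigma(y)$ is negative. Under $P$ that has probability at most $b$.

*Case 2: $\pi\le\lambda$ and (i) holds.* Output the screen.

*Case 3: $\pi\le\lambda$ and (i) fails.* Two draws from $M$ share a cell with probability at least $1/(\beta m)$, and then their whole trace is negative. Since (i) fails, with probability at least $1/(2\beta m)$ some element of their trace is negative and lies in a box of the screen.

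Guess an index $j\le r$ and a box $Q$ of the screen. For two instances $y,y'$, consider the event that $\sigma(y)$ and $\sigma'(y')$ are defined and
$$w_j\bigl(\sigma(y),\sigma'(y')\bigr)\in Q\setminus C .$$
Its probability is at least $a^2/(2\beta m(r+1)J)$ under $N\times N$, and at most $2b$ under $P\times P$.

With probability $1/2$, fix $y'\sim N$ and regard the event as a test on $y$. Otherwise fix $y\sim P$ and regard it as a test on $y'$. Both tests have the small subspace $Q$. Their expected advantages telescope through $P\times N$. So this probe has advantage equal to half the difference between the probabilities under $N\times N$ and $P\times P$.

The guesses are right with probability at least $1/(6J)$. All the stated bounds hold for a suitable $\rho=2^{-O(\ell^2)}$. ■

As long as its guesses are right, this procedure uses an expected $2^{O(\ell^2)}/\lambda$ draws of $\sigma$, $M$ and $P$. The same bound holds for sampling from its probes.

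### 5.5. Simplifying many coordinates

**Proof of Lemma 3:** We will construct a probe of advantage $2^{-O(\ell^4)}$. Every yield below is at least $2^{-O(\ell^3)}$, whatever values of $\lambda$ are used. Fix $\alpha=2^{-O(\ell^3)}$ that is at most $1/8$, at most $\rho$, and at most all these yields. Put
$$\lambda_i=\alpha^{4(\ell+1-i)}\qquad(0\le i\le\ell).$$
Whenever an application of Lemma 6 returns a probe, we stop and use that probe.

*Step 1: choosing a center.* Apply Lemma 6 to the identity sieve, with $M=N$ and $\lambda=\lambda_0/(8\beta m)$. Here $a=1$ and $b=0$, so a returned probe has advantage $2^{-O(\ell^4)}$.

Suppose a screen is returned. Draw $x\sim N$ and fix it. Define $\sigma_0(y)=x\circ y$ on those $y$ for which $(x,y)$ is clean.

By (i), with probability at least $1/(4\beta m)$ over $x$, the value $\sigma_0(y)$ is defined and negative on a set of $N$-measure at least $1/(4\beta m)$. By (ii) and Markov's inequality, the leak of $\sigma_0$ exceeds $\lambda_0$ with probability at most $1/(8\beta m)$. So with probability at least $1/(8\beta m)$ both bounds hold. Now let $M$ be the distribution of $\sigma_0(y)$ for $y\sim N$, given that it is defined and negative. It is delivered with yield $1/(4\beta m)$.

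Put $S_i^\circ=\{x_i\circ c:c\in S_i\}$. This set contains $x_i$, and $|S_i^\circ|\le|S_i|$. By Lemma 1,
$$x_i\circ c=c\circ x_i=c\qquad\text{for all }c\in S_i^\circ. \tag{1}$$

*Step 2: the rounds.* We maintain a set $H\subseteq A$ and a number $u$, initially $\emptyset$ and $|A|$. Write
$$W(z)=\{i\in A\setminus H: z_i\ne x_i\}.$$
The invariant is that $|W(z)|\le u$ on the support of $M$.

Each round either produces a probe, or does three things: it halves $u$, adds fewer than $|A|/(2\ell)$ coordinates to $H$, and conditions $M$ on an event of probability at least $2^{-O(\ell^2)}$. The sieve $\sigma_0$ and its leak do not change. Its yield is multiplied by the probability of that event.

If no probe appears, then after at most $\ell$ rounds we have $u<1$ and $|H|\le|A|/2$. Every element in the support of $M$ then agrees with $x$ on $A\setminus H$. Restrict $\sigma_0$ to outputs with this property. The resulting test leaves only one value at each coordinate of $A\setminus H$, so it is reducing. Its advantage is at least $\alpha-\lambda_0\ge\alpha/2$.

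*Step 3: one round.* Suppose $u\ge1$. Let $L\ge1$ be least with $2^Lu\ge|A|/(4\ell)$. Then $L\le\ell$, and
$$(2^L-2)\,u<\frac{|A|}{2\ell},\qquad (2^L-1)\,\frac u2\ge\frac{|A|}{16\ell}. \tag{2}$$

Define the *value* of a sequence of length $2^i$ by $v(z)=z$ and $v(\tau\tau')=v(\tau)\circ v(\tau')$, where $\tau,\tau'$ are its halves. Starting from $\mu_0=M$ and $\sigma_0$, we construct distributions $\mu_i$ on such sequences and sieves $\sigma_i$. The sieve $\sigma_i$ will have leak at most $\lambda_0+\dots+\lambda_i\le2\lambda_i$, and will deliver the distribution of $v$ under $\mu_i$.

Apply Lemma 6 to $\sigma_i$ with $\lambda=\lambda_{i+1}$. A returned probe has advantage at least $(\alpha^3\lambda_{i+1}-4\lambda_i)/2\ge\lambda_0$. If a screen is returned, let $\mu_{i+1}$ be $\mu_i\times\mu_i$, conditioned on the two values forming a clean pair whose $\circ$-product is negative. By (i),
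$$\mu_{i+1}\le2\beta m\,(\mu_i\times\mu_i).$$
Let $\sigma_{i+1}$ draw $\tau_i\sim\mu_i$ and send $y$ to $v(\tau_i)\circ\sigma_i(y)$, provided this pair is clean. By (ii), the leak grows by at most $\lambda_{i+1}$.

Let $a$ be the current yield of $\sigma_0$. By induction on $i$, every sequence $\tau$ satisfies
$$\Pr_{y\sim N}\bigl[\sigma_i(y)\text{ is defined and }\tau_{i-1}\cdots\tau_0\,\sigma_0(y)=\tau\bigr]\ge a\,(2\beta m)^{-i}\mu_i(\tau). \tag{3}$$
In particular, $\sigma_i$ has yield $a(2\beta m)^{-i}$.

In a sequence of length $2^L$, call all entries but the last *leading*. In (3) they are the entries of the $\tau_i$, and do not depend on $y$. A coordinate is *private* to a leading entry $z$ if it lies in $W(z)$ and in the set $W$ of no other leading entry. Call the sequence *spread* if every leading entry has more than $u/2$ private coordinates. We guess which of two cases holds.

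*Case 1: a draw from $\mu_L$ is spread with probability at least $1/2$.* The probe draws $\sigma_L$. It outputs $\sigma_L$ as a test if the leading entries are spread, and outputs the null test otherwise. By (3), its advantage is at least $\alpha/2-2\lambda_\ell\ge\alpha/4$.

We check that the test is reducing. Let $i$ be private to an entry of $\tau_j$, and let $c\ne x_i$ be that entry's value at $i$. All other leading entries have value $x_i$ there. By (1), $v(\tau_j)$ has value $c$ at $i$, and every other $v(\tau_{j'})$ has value $x_i$.

So the steps before step $j$ fix $S_i^\circ$ pointwise, and step $j$ sends both $x_i$ and $c$ to $c$. The derived sample therefore has fewer than $|S_i|$ values at $i$. By (2), there are at least $|A|/(16\ell)$ private coordinates.

*Case 2: otherwise.* Draw a sequence from $\mu_L$ and guess a leading position $j$. Let $H'$ be the union of the sets $W$ of the other leading entries, and put
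$$Z=\{z:|W(z)\setminus H'|\le u/2\}.$$
With probability above $1/2$, some leading entry lies in its own set $Z$. Put $\theta'=1/(4\cdot2^L(2\beta m)^L)$. By Lemma 4, the probability that some leading entry lies in its set $Z$ while $M(Z)<\theta'$ is at most $1/4$.

Hence, with probability at least $2^{-L}/4$, the chosen set has $M(Z)\ge\theta'=2^{-O(\ell^2)}$. Condition $M$ on $Z$, add $H'$ to $H$, and halve $u$. By (2), $|H'|<|A|/(2\ell)$. This completes the round.

*Step 4: probability and time.* Lemma 6 is applied at most $\ell^2+1$ times. The other guesses, and the draws of $x$ and $Z$, all succeed with probability $2^{-O(\ell^2)}$. So with probability $2^{-O(\ell^4)}$ we obtain a probe of advantage at least $\gamma'=2^{-O(\ell^4)}$. Advantages are at most 1, so a test drawn from the probe has advantage at least $\gamma'/2$ with probability at least $\gamma'/2$.

As long as all choices so far have been successful, a draw from $M$, $\mu_i$ or $\sigma_i$ takes expected time $2^{O(\ell^3)}$. The expected total time spent in this state is therefore $2^{O(\ell^4)}$. By Markov's inequality, aborting after a sufficiently large time $2^{O(\ell^4)}$ loses at most half the success probability. ■

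This completes the proof of Theorem 2. Together with Proposition 1 and Theorem 1, it gives the following boundary.

**COROLLARY 1** *Assume that there are one-way functions secure against circuits of quasi-polynomial size. For a finite background theory $\Gamma$, the following are equivalent.*

1. *$\Gamma$ has a cyclic polymorphism.*
2. *Subsumption between determinate descriptions over $\Gamma$ is decidable in polynomial time.*
3. *Determinate descriptions over every theory interpretable in $\Gamma$ are quasi-polynomially learnable with queries.*

**Proof:** The assumption implies P ≠ NP, so 1 and 2 are equivalent by Proposition 1. Cyclic polymorphisms pass to interpretable theories, so 1 implies 3 by Theorem 2. Theorem 1 gives the converse. ■

## 6. Related work

### 6.1. Positive learnability results

The closest work is the study of conjunctive formulas over a fixed finite structure, from Dalmau and Jeavons (2003) to Idziak et al. (2010). It gives polynomial time and allows arbitrary hidden variables, but requires few subpowers. We use it as the base of our recursion.

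Angluin, Frazier and Pitt (1992) learn propositional Horn formulas in polynomial time from membership and equivalence queries. The idea of combining two negative examples and querying the result is theirs. Theorem 2 covers both the Horn case and determinate descriptions with few subpowers, at a higher cost in time, along with every other theory that has a cyclic polymorphism.

Džeroski et al. (1992) learn determinate clauses of constant depth, and Cohen and Hirsh (1994) learn descriptions with polynomially many paths. Neither result needs queries or a fixed finite domain, so both are incomparable with ours. The algorithms of Frazier and Pitt (1996) and ten Cate et al. (2013) simplify a positive example by deleting facts from it. That is not possible when the background relations are fixed.

Besides the results cited in the proofs, we have borrowed the use of retractions by idempotent polynomials. Maróti (2011) used them for constraint satisfaction, and they also appear in Bulatov (2017). Our learner never solves a satisfiability problem, and Theorem 2 does not depend on the algorithms of Bulatov and Zhuk.

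### 6.2. Negative learnability results

Chen and Valeriote (2019) show, under cryptographic assumptions, that conjunctions with unrestricted hidden variables are not polynomially predictable with queries over any theory without few subpowers. Over the Horn theory, for instance, such variables simulate monotone circuits. Determinacy is therefore essential to our result.

Queries are also hard to dispense with. By adding a variable for the complement of each variable, any CNF formula can be rewritten as a Horn formula. A version of Theorem 2 without queries would thus learn arbitrary CNF in quasi-polynomial time.

## 7. Concluding remarks

We have given a general setting in which efficient deduction does lead to nearly efficient induction. Over a fixed finite background theory, the algebraic condition that makes subsumption tractable also makes determinate descriptions learnable with membership queries in quasi-polynomial time. Under a standard kind of cryptographic assumption, no weaker condition that is preserved by interpretation suffices.

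Three questions remain open. The first is whether polynomial time is possible; we know of no superpolynomial lower bound. The second is whether the hypothesis can itself be a determinate description. The third concerns individual theories with intractable subsumption. Theorem 1 proves hardness only after passing to an interpretable theory, and we have not classified those that are learnable as they stand.
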